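# A Short Proof of the $O(\sqrt n\,L)$ Iteration Bound for the Homogeneous and Self-Dual Linear Programming Algorithm

Claude

*Autonomous unpublished manuscript*

Ye, Todd and Mizuno (1994) showed that, for integer data of bit length $L$ and in exact arithmetic, their predictor-corrector algorithm and a final least-squares projection produce a strictly self-complementary solution of their artificial linear program in $O(\sqrt n\,L)$ iterations. We give a short, self-contained proof of this theorem. It has these properties:

- It treats the same algorithm and the same projection, with no assumption on feasibility, boundedness or rank.
- It does not use linear programming duality, the Goldman–Tucker theorem, the existence of the central path, or the optimal partition.
- Termination follows from one comparison. At normalized gap $\theta$, the larger member of each complementary pair is at least $\sqrt{\theta/2}$, whereas for small $\theta$ the projection moves it by at most $2^{O(L)}\theta$.

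## 1. Introduction

Let $A\in Z^{m\times n}$, $b\in Z^m$ and $c\in Z^n$, with $m,n\ge1$. They define the pair

$$
\text{(LP)}\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad
\text{(LD)}\quad \max\{b^Ty: A^Ty+s=c,\ s\ge0\}.
$$

The length of an integer $a$ is $1+\lceil\log_2(1+|a|)\rceil$, and $L$ is the total length of the entries of $A$, $b$ and $c$. Thus $L\ge m+n+1\ge3$. We write $e$ for a vector of ones and $\|\cdot\|$ for the Euclidean norm. Arithmetic is exact throughout.

Ye, Todd and Mizuno (1994) embed this pair in an artificial program (HLP). Their main result (Theorem 6 and Corollary 7 there) is that $O(\sqrt n\,L)$ iterations and a projection give a strictly self-complementary solution of (HLP). Such a solution either solves both problems or certifies that one of them is infeasible.

Reducing the gap takes only a short calculation. The longer task is to show that the projection succeeds, and for this they refer to earlier work, notably Ye (1992) and Mehrotra and Ye (1993). The established argument has four stages:

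- Show that a strictly complementary solution exists (Goldman and Tucker 1956). It defines the optimal partition.
- Use the vertices of the optimal face to obtain such a solution whose positive components are at least $2^{-O(L)}$.
- Transfer this lower bound to the iterates (Güler and Ye 1993), so that they reveal the partition.
- Bound the rounding correction by a second determinant estimate.

The simplest treatments known to us keep this plan. Roos, Terlaky and Vial (1997) and Terlaky (2001) carry out the first stage by constructing the central path and passing to its limit. Mehlhorn and Saxena (2016) use a big $M$ model and a quantitative form of the strict complementarity theorem.

We replace the four stages by one application of an elementary error bound. An iterate satisfies a homogeneous system up to a residual proportional to $\theta$, so it lies within $2^{O(L)}\theta$ of an exact solution with the required signs. That solution is automatically complementary. For small $\theta$, the components of size at least $\sqrt{\theta/2}$ stay positive in it, so their partners vanish. It is therefore a candidate in the least-squares problem, and the projection is at least as close to the iterate.

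The ingredients are known, and we prove all that we use. The homogeneous system is that of Goldman and Tucker (1956), and the view of the iterates as approximate solutions of it is that of Xu, Hung and Ye (1996). Lemma 2 is a case of Hoffman's (1952) bound, proved by the usual decomposition into vertices and rays. Lemma 3 is the analysis of Mizuno, Todd and Ye (1993) with a cruder constant.

Related uses of error bounds are also known. Tardos (1986) and Dadush, Natura and Végh (2020) use proximity to conclude that a large variable stays positive. Facchinei, Fischer and Kanzow (2000) and Illés, Peng, Roos and Terlaky (2000) use error bounds to identify zero variables in complementarity problems. Our contribution is the argument of Theorem 4, in which one such bound gives strict complementarity, the partition and the success of the projection together.

## 2. The artificial linear program and its homogeneous system

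Put $\nu=n+1$, $\bar b=b-Ae$, $\bar c=c-e$ and $\bar z=c^Te+1$. The program (HLP) minimizes $\nu\theta$ subject to

$$Ax-b\tau+\bar b\theta=0,\tag{1}$$
$$-A^Ty+c\tau-\bar c\theta=s,\tag{2}$$
$$b^Ty-c^Tx+\bar z\theta=\kappa,\tag{3}$$
$$-\bar b^Ty+\bar c^Tx-\bar z\tau=-\nu,\tag{4}$$

and $x,\tau,s,\kappa\ge0$. We abbreviate

$$u=(x,\tau),\qquad v=(s,\kappa),\qquad w=(y,u,v).$$

Substitution shows that $w^0=(0,e,e)$ with $\theta=1$ is feasible. A feasible point is *strictly self-complementary* if $\theta=0$ and $u+v>0$.

The left-hand sides of (1)–(4) form the vector $M(y,u,\theta)$, where $M$ is skew-symmetric. Let $Q$ be the solution space of (1)–(4) with $-\nu$ replaced by $0$. Define the integer matrix $H=(h_{ij})$ by

$$Hw=(Ax-b\tau,\ \ -A^Ty+c\tau-s,\ \ b^Ty-c^Tx-\kappa).$$

**PROPOSITION 1.** (i) *Every solution of* (1)–(4) *satisfies $u^Tv=\nu\theta$ and $Hw=\theta Hw^0$.*

(ii) *Every $(d_y,d_u,d_v,d_\theta)\in Q$ satisfies $d_u^Td_v=0$.*

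(iii) *If $Hw=0$, then $u^Tv=0$. If also $u,v\ge0$ and $u+v>0$, then $\nu w/e^T(u+v)$, with $\theta=0$, is strictly self-complementary.*

PROOF. Let $\rho$ be the left-hand side of (4). Whenever (1)–(3) hold, skew-symmetry gives $u^Tv+\theta\rho=0$. The cases $\rho=-\nu$, $\rho=0$ and $\theta=0$ yield the three inner products. Since $Hw^0=(-\bar b,\bar c,-\bar z)$, equations (1)–(3) say that $Hw=\theta Hw^0$. Finally, if $Hw=0$, then

$$\rho=-(b^Ty-c^Tx)-e^T(c\tau-A^Ty)-e^Tx-\tau=-e^T(u+v),$$

so the scaling in (iii) restores (4). □

By (i), feasible points have $\theta\ge0$, so those with $\theta=0$ are optimal.

One constant will control all our estimates. The nonzero entries of $H$ are, up to sign, two copies of those of $A,b,c$ and $\nu$ ones. Hence

$$\Delta:=\prod_{i,j}(1+|h_{ij}|)\le4^L.$$

Expanding the product shows that $\Delta$ bounds both $\sum_{i,j}|h_{ij}|$ and the absolute value of every minor of $H$. In particular, $\|Hw^0\|_1\le\Delta$.

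**LEMMA 2.** *For every $w$ there is a $\hat w$ such that $H\hat w=0$, $\hat w_i\ge0$ whenever $w_i\ge0$, and*

$$\|w-\hat w\|_\infty\le\Delta\|Hw\|_1.$$

PROOF. We use only that $H$ is integral with minors bounded by $\Delta$. After changing the signs of some columns, we may therefore assume $w\ge0$. We argue by induction on the size of the support of $w$.

Suppose the columns of $H$ in the support are independent. Then $\hat w=0$ works. Indeed, if $w\ne0$, its nonzero part is $G^{-1}$ times a subvector of $Hw$, for a nonsingular submatrix $G$ of $H$. By Cramer's rule, the entries of $G^{-1}$ are at most $\Delta$ in absolute value.

Otherwise, choose $d$ with $Hd=0$, with support inside that of $w$, and with a positive component. Let $w'=w-td$, where $t>0$ is as large as $w'\ge0$ permits. Then $Hw'=Hw$ and $w'$ has smaller support, so induction supplies $\hat w'$.

If $d\ge0$, take $\hat w=\hat w'+td$. If $d$ has a negative component, moving in the opposite direction gives a second point $w''\ge0$ of smaller support with $Hw''=Hw$. Write $w=\lambda w'+(1-\lambda)w''$ with $0<\lambda<1$, and take $\hat w=\lambda\hat w'+(1-\lambda)\hat w''$. □

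By Lemma 2 and Proposition 1, every feasible $(w,\theta)$ has a companion $\hat w=(\hat y,\hat u,\hat v)$ with

$$H\hat w=0,\qquad \hat u_j\hat v_j=0\ \text{ for all } j,\qquad \|w-\hat w\|_\infty\le\Delta^2\theta.\tag{5}$$

The middle equations hold because $\hat u,\hat v\ge0$ and $\hat u^T\hat v=0$.

## 3. Solving (HLP) in $O(\sqrt n\,L)$ iterations

We first recall the method of Ye, Todd and Mizuno. Write $U=\operatorname{diag}(u)$ and $V=\operatorname{diag}(v)$, and let

$$\mathcal N(\beta)=\{(w,\theta)\text{ feasible}:\ u,v>0,\ \|Uv-\theta e\|\le\beta\theta\}.$$

Here $\theta=u^Tv/\nu>0$ is the usual parameter $\mu$.

**Predictor-Corrector Algorithm.** Start from $(w^0,1)\in\mathcal N(1/4)$. At the current point $(w,\theta)$, find $d_w=(d_y,d_u,d_v)$ and $d_\theta$ with

$$(d_w,d_\theta)\in Q,\qquad Vd_u+Ud_v=r:=\gamma\theta e-Uv.\tag{6}$$

Put $w(\alpha)=w+\alpha d_w$ and $\theta(\alpha)=\theta+\alpha d_\theta$. The following two steps alternate.

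*Predictor step.* Use $\gamma=0$ and the largest $\alpha$ for which $(w(\alpha),\theta(\alpha))\in\mathcal N(1/2)$. If there is no largest one, take the supremum and stop. (The original description omits this case. We show below that it solves (HLP) outright.)

*Corrector step.* Use $\gamma=1$ and $\alpha=1$.

**Termination.** Given a feasible $(w,\theta)$, call $u_j$ *large* and $v_j$ *small* if $u_j\ge v_j$, and the reverse otherwise. Let $F$ be the subspace of vectors in the null space of $H$ that vanish in all the small positions. Let $w^*$ minimize

$$\|(y,x,\tau,\kappa)-(y',x',\tau',\kappa')\|\quad\text{over } w'\in F.\tag{7}$$

The minimizer is unique, since $s'=c\tau'-A^Ty'$ on $F$. Eliminating $s'$ and the variables fixed at zero turns (7) into the original least-squares problem: Case 1 there if $\tau\ge\kappa$, and Case 2 otherwise.

The projection *succeeds* if $w^*$ is positive in all the large positions. By Proposition 1(iii), $w^*$ is then strictly self-complementary once it is scaled to satisfy (4).

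**LEMMA 3.** *System* (6) *is solvable whenever $u,v>0$. For any solution, the following hold.*

(i) *If $(w,\theta)\in\mathcal N(1/4)$ and $\gamma=0$, then $\theta(\alpha)=(1-\alpha)\theta$ for all $\alpha$, and $(w(\alpha),\theta(\alpha))\in\mathcal N(1/2)$ for $0\le\alpha\le1/(2\sqrt\nu)$.*

(ii) *If $(w,\theta)\in\mathcal N(1/2)$ and $\gamma=1$, then $\theta(1)=\theta$ and $(w(1),\theta(1))\in\mathcal N(1/4)$.*

PROOF. With $D=\operatorname{diag}(0,U^{-1}V,0)$, eliminating $d_v$ turns (6) into

$$(M+D)(d_y,d_u,d_\theta)=(0,U^{-1}r,0).$$

If $g^T(M+D)=0$, then $g^TDg=0$, so the $u$-part of $g$ vanishes and $g$ is orthogonal to the right-hand side. Hence the system is solvable.

Let $p_j=(d_u)_j(d_v)_j$, so that $e^Tp=0$ by Proposition 1(ii). From (6),

$$U(\alpha)v(\alpha)=(1-\alpha)Uv+\alpha\gamma\theta e+\alpha^2p.$$

Summing the components and using Proposition 1(i) gives $\theta(\alpha)=(1-\alpha+\alpha\gamma)\theta$. Thus, for $0\le\alpha\le1$,

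$$\|U(\alpha)v(\alpha)-\theta(\alpha)e\|\le(1-\alpha)\|Uv-\theta e\|+\alpha^2\|p\|.\tag{8}$$

Also $4u_jv_jp_j\le(v_j(d_u)_j+u_j(d_v)_j)^2=r_j^2$, and so

$$\|p\|\le\|p\|_1=2\sum_j\max(p_j,0)\le\sum_j\frac{r_j^2}{2u_jv_j}.$$

In case (i), $r_j=-u_jv_j$, so $\|p\|\le\nu\theta/2$. For the stated $\alpha$, which are at most $1/2$, the right-hand side of (8) is at most $(1-\alpha)\theta/4+\theta/8\le\theta(\alpha)/2$.

In case (ii), $\|r\|\le\theta/2$ and $u_jv_j\ge\theta/2$, so $\|p\|\le\theta/4$. The right-hand side of (8) is at most $\theta/2$ on $[0,1]$, and at most $\theta/4$ at $\alpha=1$.

In both cases $u_j(\alpha)v_j(\alpha)\ge\theta(\alpha)/2>0$ on the whole interval. By continuity, $u(\alpha)$ and $v(\alpha)$ remain positive. □

The next theorem takes the place of the four stages described in §1. Put

$$K=2\Delta^3\sqrt{m+n+2}.$$

**THEOREM 4.** *The projection succeeds at every feasible $(w,\theta)$ with $\max(u_j,v_j)>K\theta$ for all $j$.*

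PROOF. Take $\hat w$ from (5). The large components of $w$ exceed $\Delta^2\theta$, so $\hat w$ is positive in the large positions. Being complementary, it vanishes in the small ones. Thus $\hat w\in F$.

By the minimality of $w^*$ in (7), every component of $w-w^*$ outside the block $s$ is at most $\delta:=\sqrt{m+n+2}\,\Delta^2\theta$ in absolute value. The row of $H(w-w^*)=\theta Hw^0$ that contains $s_j$ then gives

$$|s_j-s_j^*|\le\Delta\delta+\Delta\theta\le K\theta.$$

Hence $\|w-w^*\|_\infty\le K\theta$, and $w^*$ is positive in the large positions. □

We can now prove the main theorem.

**THEOREM 5** (Ye, Todd and Mizuno). *For integer $A,b,c$ of bit length $L$, the data of* (HLP) *are integral and have length $O(L)$. The predictor-corrector algorithm with the above termination produces a strictly self-complementary solution of* (HLP) *in $O(\sqrt n\,L)$ iterations. Specifically, unless a predictor step has already stopped at such a solution, the projection succeeds after any number*

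$$k\ge2\left\lceil20\sqrt{n+1}\,L\right\rceil$$

*of iterations.*

PROOF. The length of a sum of integers is at most the sum of their lengths. So $\bar b,\bar c,\bar z$ and $\nu$ have total length $O(L)$.

By Lemma 3, the iterates lie in $\mathcal N(1/2)$, and each predictor-corrector pair multiplies $\theta$ by at most $1-1/(2\sqrt\nu)$. For $k$ as stated, $\theta\le\exp(-10L)$. On the other hand,

$$2K^2\le8(L+1)4^{6L}\le4^{7L}<\exp(10L).$$

Thus $0<\theta<1/(2K^2)$, and for every $j$,

$$\max(u_j,v_j)\ \ge\ \sqrt{u_jv_j}\ \ge\ \sqrt{\theta/2}\ >\ K\theta.$$

Theorem 4 applies.

It remains to treat a predictor step whose supremum is not attained. Admissible steps have $\alpha<1$, so the supremum gives a limit of points of $\mathcal N(1/2)$. This limit is feasible. It has $\theta=0$, since otherwise $u_jv_j\ge\theta/2>0$ would place it in $\mathcal N(1/2)$. On $\mathcal N(1/2)$, (5) gives $\min(u_j,v_j)\le\Delta^2\theta$, and hence $\max(u_j,v_j)\ge1/(2\Delta^2)$. This last inequality passes to the limit, which is therefore strictly self-complementary. □

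## 4. Interpretation of the output

**COROLLARY 6.** *For integer data of bit length $L$, the solution $(y,x,\tau,s,\kappa)$ obtained in $O(\sqrt n\,L)$ iterations satisfies one of the following.*

(i) *$\tau>0$, and $x/\tau$ and $(y,s)/\tau$ are strictly complementary optimal solutions of* (LP) *and* (LD).

(ii) *$\tau=0$, and $b^Ty>0$ or $c^Tx<0$. The first inequality certifies that* (LP) *is infeasible, and the second that* (LD) *is infeasible.*

PROOF. We have $Hw=0$, $u,v\ge0$, $u^Tv=0$ and $u+v>0$.

If $\tau>0$, then $\kappa=0$, so the points in (i) are feasible, strictly complementary and have equal objective values. They are optimal because any feasible $x'$ and $(y',s')$ satisfy $c^Tx'-b^Ty'=(x')^Ts'\ge0$.

If $\tau=0$, then $Ax=0$, $A^Ty=-s$ and $b^Ty-c^Tx=\kappa>0$, so one of the two inequalities holds. A feasible $x'$ for (LP) forces $b^Ty=-s^Tx'\le0$. A feasible $(y',s')$ for (LD) forces $c^Tx=x^Ts'\ge0$. □

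## 5. Further remarks

Theorem 4 does not depend on how the point was found. It applies to any feasible point with $u_jv_j\ge\eta\theta$ for all $j$ and $0<\theta<\eta/K^2$. It therefore covers methods that use wide neighborhoods.

Theorem 5, like the original, concerns the starting point $(0,e,e)$. The general model allows any $w^0$ with $u^0,v^0>0$ and $\tau^0=\kappa^0=1$. It sets $(-\bar b,\bar c,-\bar z)=Hw^0$ and replaces $\nu$ in (HLP) by $\nu\mu^0=(u^0)^Tv^0$. Suppose that $\|U^0v^0-\mu^0e\|\le\mu^0/4$, which forces $\mu^0\ge4/5$. The proof then needs three changes:

- The quantity $\mu^0\theta$ replaces $\theta$ as the average of the products $u_jv_j$ in the neighborhoods and in (6).
- The bound in (5) and the constant $K$ are multiplied by $\|w^0\|_\infty$.
- The final scaling factor becomes $\nu\mu^0/((v^0)^Tu+(u^0)^Tv)$.

The resulting bound is $O(\sqrt n\,(L+\log\|w^0\|_\infty))$ iterations.

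Finally, integrality served only to estimate $\Delta$. For real data, choose any $\Delta$ that bounds $\sum|h_{ij}|$ and the absolute values of the entries of $G^{-1}$ for all nonsingular submatrices $G$ of $H$. The same proof gives termination in $O(\sqrt n\log K)$ iterations, with the alternatives of Corollary 6. In particular, the Goldman–Tucker theorem, from which the established argument starts, follows as a consequence.
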